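\documentclass{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

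\title{When the rank condition suffices: linear control systems on amenable Lie groups of rotational type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which drifts the Lie algebra rank condition (LARC) alone makes a linear control system with bounded controls controllable. We give the complete answer on every connected amenable Lie group $G$ whose derived algebra has no one-dimensional composition factor modulo a central torus. This class contains the cortical group $SE(2)\times S^1$, the Euclidean motion groups, and solvable groups with nilradicals of any step. On these groups the LARC suffices, for all control vectors and ranges, if and only if the drift has imaginary spectrum and no screw quotient. Equivalently, its orbits grow sublinearly in the suspension $\R\ltimes G$. The time needed to reach a distant point is then comparable to its length in the suspension. We deduce a controllability criterion for all one-input systems on the solvable groups of type R in this class. We also extend the Lee--Markus theorem to holomorphic drifts on all connected complex nilpotent Lie groups.
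\end{abstract}

\section{Introduction}

Geometric models of the primary visual cortex label each cell by its preferred features, and the space of labels is often a Lie group. Position and orientation give the motion group $SE(2)$, and adding the phase gives $SE(2)\times S^1$ \cite{BSC}. Linear control systems (LCSs), in the sense of \cite{AT}, were studied on the first group in \cite{ADO} and on the second by Da Silva, Kizil and Ayala \cite{DKA}. In the one-input criterion stated in both papers, once the LARC holds, controllability depends on the drift alone. The condition is $\mathrm{tr}\,A=0$ and $\det A\neq0$, where $A$ is the action of the drift on translations.

The first condition is classical. On $\R^n$, a linear system with bounded controls is controllable exactly when it satisfies the rank condition and has imaginary spectrum \cite{LM}. The second has no Euclidean counterpart. It excludes
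\begin{equation}\label{model}
\dot\theta=u,\qquad \dot v=e^{i\theta}-1,\qquad (\theta,v)\in S^1\times\C,
\end{equation}
where $\mathrm{Re}\,v$ cannot increase. This suggests a general question: \emph{for which drifts does the LARC imply controllability, whatever the control vectors and however small the control range?}

The general theorems on LCSs do not answer it, because they assume that a reachable set is open. This is so in \cite{DS16} for solvable groups, in \cite{AD17} for groups with finite semisimple center, and in the recent paper \cite{DS26}. Openness is exactly what fails in (\ref{model}). The LARC is known to suffice when the derivation of the drift is semisimple with imaginary spectrum, since the drift is then recurrent \cite{Jur}; see \cite{DD} for a constructive treatment on $SE(3)$. The closest results to ours are \cite{DR,DS25}. Together with \cite{DS26}, they show that the LARC and imaginary spectrum suffice on a solvable group if the generalized kernel of the drift meets the nilradical in a compact group. Other criteria concern particular groups, such as those of dimension three \cite{AD19,DGO} and the Heisenberg groups \cite{DJ}.

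Here we answer the question for amenable groups of \emph{rotational type}. Roughly speaking, this means that the derived algebra has no one-dimensional composition factor modulo a central torus (Definition \ref{rot}). There is no restriction on the Jordan form or the kernel of the drift, on the step of the nilradical, or on the number of inputs. Theorem \ref{main} shows that on such groups there is a single obstruction besides the spectrum. It is a quotient on which the drift acts as a Euclidean screw motion, and for solvable groups it is precisely the drift of (\ref{model}). Both obstructions are absent exactly when the orbits of the drift grow sublinearly in the suspension of $G$. In that case we also obtain the order of the minimal time at large distances.

Theorem \ref{second} covers all simply connected amenable groups of type R, rotational or not. It reduces the same question, with the optimal order of time, to fully actuated systems. Combining the two theorems, we prove that the criterion of \cite{LM} holds unchanged for holomorphic drifts on complex nilpotent groups.

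The proof lifts controllability along a chain of normal subgroups, as \cite{DKA} does along the phase circle. The use of rotations to exclude invariant cones in an abelian ideal comes from the theory of invariant systems \cite{BJKS,Law}. It does not apply directly to an LCS, since a rotated loop is no longer closed. We show that closing it causes a displacement of lower order than the one that the loop produces. This requires carrying sharp time estimates through the induction.

Section 2 fixes the definitions. Section 3 studies the suspension and characterizes the drifts with sublinear orbits. Section 4 contains the obstructions, the lifting lemmas, the main theorems and their consequences.

\section{Set up}

Throughout, $G$ is a connected real Lie group, and its Lie algebra $\fg$ consists of the left-invariant vector fields. We always assume that $G$ is \emph{amenable}, that is, that the Levi subalgebras of $\fg$ are compact. We say that $G$ is of \emph{type R} if $\ad Y$ has imaginary spectrum for every $Y\in\fg$. Zero counts as imaginary. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

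Let $\X$ be a linear vector field on $G$. Its flow $\varphi_t$ consists of automorphisms, and $(d\varphi_t)_e=e^{t\D}$ for a derivation $\D$ of $\fg$. An LCS with drift $\X$ is a system
\begin{equation*}
\Sigma:\qquad \dot g=\X(g)+Y_u(g),\qquad Y_u=\sum_{j}u_jY^j,\qquad u\in\Omega,
\end{equation*}
with finitely many control vectors $Y^j\in\fg$. The range $\Omega$ is a compact convex neighborhood of the origin, and controls are piecewise constant. The system is \emph{controllable} if any point can be steered to any other. It satisfies the \emph{LARC} if $\fg$ is the smallest $\D$-invariant subalgebra containing the $Y^j$. The LARC is necessary for controllability \cite{AT}.

The \emph{suspension} of $(G,\X)$ is the group $H=\R\ltimes G$ generated by $G$ and a one-parameter group $a_t=\exp tX$ with
$$a_{-t}\,g\,a_t=\varphi_t(g).$$
Its Lie algebra is $\fh=\R X\oplus\fg$, and $\ad X=-\D$ on $\fg$. Put $\tau(a_tg)=t$. In the coordinates $(t,g)$, the left-invariant field $X$ is $\partial_t+\X$. Hence, if $S\subset H$ is the semigroup generated by the elements $\exp t(X+Y_u)$ with $t\ge0$ and $u\in\Omega$, then
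\begin{equation*}
g\mbox{ can be steered to }g'\mbox{ in time }t\quad\iff\quad g^{-1}a_tg'\in S.
\end{equation*}
We have $a_t\in S$ for $t\ge0$. Under the LARC, $S$ has nonempty interior in $H$ \cite{Jur}.

Fix a left-invariant Riemannian metric on $H$, and let $|h|$ be the distance from $e$ to $h$. Any two such lengths are comparable. \emph{Lengths of elements of $G$ are always measured in $H$.} Since $\Omega$ is bounded,
\begin{equation}\label{speed}
|s|\le C\tau(s)\quad(s\in S),\qquad |\tau(h)|\le C|h|\quad(h\in H).
\end{equation}
In particular, reaching $g$ from $e$ takes time at least $c|g|$.

\begin{definition}
The system $\Sigma$ is \emph{controllable in linear time} if there is $C$ such that any $g\in G$ can be steered to any $g'\in G$ in every time $t\ge C(1+|g|+|g'|)$.
\end{definition}

Writing $h\in H$ as $a_{\tau(h)}g$ and as $g'a_{\tau(h)}$, we see that this is equivalent to
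\begin{equation}\label{LT}
a_th\in S\quad\mbox{and}\quad ha_t\in S\qquad\mbox{for all }h\in H\mbox{ and }t\ge C(1+|h|).
\end{equation}
This property passes to quotients of $G$ by closed, normal, $\varphi$-invariant subgroups. It is preserved by time reversal, which replaces $(S,a_t)$ by $(S^{-1},a_{-t})$ and exchanges the two halves of (\ref{LT}). Under the LARC it is enough to verify (\ref{LT}) for $\mathrm{cl}\,S$, because the product of an element of $\mathrm{cl}\,S$ and an element of $\mathrm{int}\,S$, in either order, lies in $S$.

\begin{definition}\label{rot}
Let $Z_c$ be the maximal torus of the center of $G$, with Lie algebra $\mathfrak z_c$. The pair $(G,\X)$ is of \emph{rotational type} if $\fg$ has no $\D$-invariant ideals
$$\mathfrak z_c\subset\mathfrak a\subset\mathfrak b\subset[\fg,\fg]+\mathfrak z_c\qquad\mbox{with}\qquad\dim\mathfrak b/\mathfrak a=1.$$
\end{definition}

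This holds for \emph{every} drift on the following groups.
\begin{itemize}
\item Solvable groups for which no weight of $\fg$ on $[\fg,\fg]_\C$ is real-valued. Examples are $\R^n$, $SE(2)\times S^1$, and $N\rtimes\R$, where $N$ is any complex Carnot group and $\theta\in\R$ acts on the $j$th layer by $e^{j(\lambda+i)\theta}$, $\lambda\in\R$. The last group has exponential growth if $\lambda\ne0$.
\item Groups $N\rtimes K$ with $N$ nilpotent and $K$ compact and connected, such that the $K$-fixed vectors of $[\fn,\fn]$ lie in $\mathfrak z_c$. Examples are $SE(n)$, the Galilei group, and the group of positions, wave vectors, phases and orientations of planar Gabor filters. For the last one, $N$ is the five-dimensional Heisenberg group with compact center and $K=S^1$.
\end{itemize}

\begin{definition}
A \emph{Euclidean quotient} of $\X$ is a continuous homomorphism $\psi$ from $H$ to the group of similarities of a Euclidean space $E$, such that $\psi(H)$ contains all translations and its linear part is irreducible and nontrivial. It is \emph{dilating} if some $\psi(a_t)$ is not an isometry. It is a \emph{screw quotient} if $\psi(H)$ consists of isometries and the group $\{\psi(a_t)\}$ has no fixed point.
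\end{definition}

Since $[H,H]\subset G$, the group $\psi(G)$ already contains all translations. The center of $\psi(H)$ is trivial, so Euclidean quotients are unchanged when $G$ is replaced by its universal cover. In a screw quotient we choose the origin so that
\begin{equation}\label{screw}
\psi(a_t)v=e^{tB}v+t\xi,\qquad B\xi=0,\qquad\xi\neq0.
\end{equation}
The case $B=0$ is allowed. The linear part of $\psi(H)$ does not fix $\xi$, so
\begin{equation}\label{moves}
\mbox{there is }g\in G\mbox{ such that }\psi(g)\mbox{ is linear and }\psi(g)\xi\ne\xi.
\end{equation}

\begin{remark}\label{solv}\rm
Following \cite{DKA}, denote the linear vector fields of $SE(2)$ by pairs $(\xi,A)$. The matrix $A$ commutes with rotations, so $\det A=0$ means $A=0$. The flow of $(\xi,0)$ is conjugation by a one-parameter group of translations. If $G$ is solvable, the linear part of a screw quotient is $SO(2)$, so $B=0$ and $\psi(G)=SE(2)$. Thus screw quotients correspond to surjective homomorphisms $G\to SE(2)$ that conjugate $\X$ to a field $(\xi,0)$ with $\xi\ne0$.

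If $G$ is nilpotent, there is no screw quotient. Indeed, the linear part of $\psi(G)$ would be both unipotent and orthogonal, contrary to (\ref{moves}).
\end{remark}

\section{The group $H=\R\ltimes G$ and its Lie algebra}

Let $\fh=\mathfrak p\oplus\fq$ be a Levi decomposition, with $\mathfrak p$ compact and $\fq$ the radical. Put $\fm=[\fh,\fq]$. This is a nilpotent ideal of $\fh$ contained in $\fg$, and it acts trivially in every irreducible representation.

\subsection{Generalities on $H$}

\begin{lemma}\label{irr}
Let $\rho$ be an irreducible representation of $H$ on a real vector space $V$. Then $\rho(H)$ is closed in $\mathrm{GL}(V)$. Moreover, $\|\rho(h)v\|=\chi(h)\|v\|$ for a Euclidean norm on $V$ and a positive character $\chi$ of $H$.
\end{lemma}

\begin{proof}
The space $d\rho(\fq)$ commutes with $\rho(H)$. By Schur's lemma it lies in a field of operators isomorphic to $\R$ or $\C$ that also commutes with $\rho(H)$. Thus $\rho(H)$ is the product of a compact group and a connected Lie subgroup of $\C^*$, and all such subgroups are closed. Take a norm invariant under the compact group and the scalars of modulus one.
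\end{proof}

The next construction goes back to \cite{AG}; see also \cite{Cor}. We recall it because we need some of its details.

\begin{lemma}\label{hull}
Let $G$ be simply connected. Then $H$ is a closed, normal, cocompact subgroup of a group $H^\sharp=R\rtimes K$, with $R$ simply connected and solvable and $K$ compact and connected, such that:
\begin{enumerate}
\item $\ad Y$ has real spectrum on $\fh^\sharp$ for all $Y\in\fr$;
\item the projection of $H$ to $K$ has dense image;
\item $\fm=[\fk,\fr]+[\fr,\fr]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H=Q\rtimes P$ for the Levi decomposition. Let $\mathfrak c$ be a Cartan subalgebra of the centralizer of $\mathfrak p$ in $\fq$, so that $\fq=\mathfrak c+\fm$. Decompose $\fh_\C=\bigoplus\fh_\lambda$ into generalized weight spaces of $\mathfrak c$. By Lie's theorem, each $\lambda$ extends to a linear form on $\fq$ that vanishes on $\fm$. For $Y\in\fq$, let $J(Y)$ act on $\fh_\lambda$ by $i\,\mathrm{Im}\,\lambda(Y)$. These are commuting real derivations, and the closure of $\exp J(\fq)$ is a torus $T\subset\mathrm{Aut}(H)$. It acts trivially on $P$ and on $\fh/\fm$.

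Put $K=P\times T$ and $H^\sharp=Q\rtimes K$. Let $j:Q\to T$ be the homomorphism with differential $J$. It is $K$-invariant, so $qk\mapsto j(q)k$ is a homomorphism $H^\sharp\to K$, equal to the identity on $K$. Its kernel $R$ is diffeomorphic to $Q$, and $\fr=\{Y-J(Y):Y\in\fq\}$ contains $\fm$. Item 2 is clear.

For $Y\in\mathfrak c$, the nonzero eigenvalues of $\ad(Y-J(Y))$ are among the numbers $\mathrm{Re}\,\lambda(Y)$. Adding an element of the nilpotent ideal $\fm$ does not change them, which gives item 1. Finally, $\fq+\mathfrak t=\fr+\mathfrak t$. So $[\fh^\sharp,\fq+\mathfrak t]$ equals both $\fm$ and $[\fk,\fr]+[\fr,\fr]$.
\end{proof}

\subsection{Lengths in $H$}

In this subsection $G$ is simply connected. Since $H$ and $R$ are cocompact in $H^\sharp$, their lengths agree with that of $H^\sharp$ up to multiplicative and additive constants. Let $\fr^1=\fr$, $\fr^{j+1}=[\fr,\fr^j]$ and $\fr^\infty=\bigcap\fr^j$, and use the same notation for other Lie algebras. We need two known estimates.
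\begin{itemize}
\item[(G1)] In a simply connected nilpotent group with Lie algebra $\fn$, we have $1+|\exp Y|\le C(1+\|Y\|)^{1/j}$ for $Y\in\fn^j$. The two sides are comparable if $\fn^{j+1}=0$ \cite{Gui73}.
\item[(G2)] In a simply connected completely solvable group with Lie algebra $\fr$, we have $1+|\exp Y|\asymp\log(2+\|Y\|)$ for $Y\in\fr^\infty$ \cite{Gui80,Osin}; see also \cite{Cor}.
\end{itemize}

\begin{lemma}\label{dist}
1. For $Y\in\fr^j$ we have $|\exp Y|\le C(1+\|Y\|)^{1/j}$.

2. Let $V\subset\fm$ be a minimal ideal of $\fh$, identified with the vector group $\exp V$. There is $k\in\{1,2,\ldots,\infty\}$ such that $1+|v|\asymp\ell(\|v\|)$ on $V$, where
$$\ell(x)=(1+x)^{1/k}\quad(k<\infty),\qquad\ell(x)=\log(2+x)\quad(k=\infty).$$
If $V$ is central in $\fh$, then $k\ge2$.
\end{lemma}

\begin{proof}
1. The case $j=1$ is trivial, so let $j\ge2$. A Cartan subalgebra $\fn$ of $\fr$ maps onto $\fr/\fr^\infty$, so $\fr^j=\fn^j+\fr^\infty$. Choose $Y'\in\fn^j$, linear in $Y$, with $Y-Y'\in\fr^\infty$. The Campbell--Hausdorff formula in the nilpotent algebra $\fr^2$ gives $\exp Y=\exp Y'\exp Y''$, where $Y''\in\fr^\infty$ is polynomial in $Y$. Apply (G1) to $Y'$ and (G2) to $Y''$.

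2. By minimality, each $V\cap\fr^j$ is $0$ or $V$. If $V\subset\fr^\infty$, use (G2). Otherwise $V\subset\fr^k$ and $V\cap\fr^{k+1}=0$ for some finite $k$. The upper bound is item 1, and the lower bound follows from (G1) in $R/\exp\fr^{k+1}$. If $V$ is central, its image in $W=\fr/\fr^2$ is fixed by $K$ and lies in $[\fk,W]$, by Lemma \ref{hull}. This image is therefore zero.
\end{proof}

\subsection{Euclidean quotients and the orbits of the drift}

\begin{lemma}\label{dil}
The derivation $\D$ has imaginary spectrum if and only if $\X$ has no dilating quotient.
\end{lemma}

\begin{proof}
The translations of a Euclidean quotient form a subquotient of the $\fh$-module $\fg$. So a dilating quotient gives a nonimaginary eigenvalue.

Conversely, suppose that $\ad X$ has a nonimaginary eigenvalue. The algebra $\fh/\fm$ is the direct sum of $\mathfrak p$ and its center. Hence such an eigenvalue occurs on $\fm$, and so one occurs on $\fm/[\fm,\fm]$. Choose $Z\in\fq$ with $X-Z\in\mathfrak p$. The action of $Z$ on $\fm/[\fm,\fm]$ commutes with $\fh$ and has a nonimaginary eigenvalue. Its primary decomposition yields an irreducible quotient $E=\fm/\fm'$ on which the eigenvalues of $Z$, and hence those of $X$, are nonimaginary.

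Now $\ad Z$ maps $\fh/\fm'$ into $E$ and is invertible on $E$. Its kernel is thus a subalgebra complementary to $E$. The resulting affine action on $E$ is a dilating quotient, by Lemma \ref{irr}.
\end{proof}

\begin{proposition}\label{sub}
The following are equivalent.
\begin{enumerate}
\item $\D$ has imaginary spectrum and $\X$ has no screw quotient.
\item $|\varphi_t(g)|=o(|t|)$ as $t\to\pm\infty$, for every $g\in G$.
\item $|a_{-t}ha_t|=o(|t|)$ as $t\to\pm\infty$, uniformly for $h$ in compact subsets of $H$.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly 3 implies 2. Assume 2. In any Euclidean quotient we have $\|\psi(h)0\|\le e^{C(1+|h|)}$. If $\psi$ is dilating and $\psi(g)$ is a nonzero translation, then $\|\psi(\varphi_t(g))0\|$ grows exponentially in one direction of time, contrary to 2. In a screw quotient we have $\|\psi(h)0\|\le C|h|$, while the element $g$ of (\ref{moves}) satisfies
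$$\|\psi(\varphi_t(g))0\|=|t|\,\|\psi(g)\xi-\xi\|.$$
This again contradicts 2. By Lemma \ref{dil}, item 1 holds.

Now assume 1. To prove 3 we may take $G$ simply connected. Write $X=X_K+X_R$ with $X_K\in\fk$ and $X_R\in\fr$.

\emph{Step 1. After replacing $K$ by a conjugate, $[X_K,X_R]=0$.} Let $\fr=\fr_0\oplus\fr_*$ be the kernel and the image of $\ad X_K$ on $\fr$. Note that $\fr_*\subset\fm$. Suppose that $X_R=X_0+X_*$ with $X_0\in\fr_0$ and $X_*\in\fr_*\cap\fm^i$. On $\fr_*\cap\fm^i$, the operators $\ad X_K$ and $\ad X_0$ commute. The first has nonzero imaginary eigenvalues and the second has real ones, so their sum is invertible. Choose $Z$ in this space with $[X_K+X_0,Z]=X_*$. Then $e^{\ad Z}X\in X_K+X_0+\fm^{i+1}$. Since $\fm$ is nilpotent, finitely many such conjugations prove the claim.

The operator $\ad X_R=\ad X-\ad X_K$ now has a spectrum that is both real and imaginary. It is therefore nilpotent.

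\emph{Step 2. The image of $X_R$ in $W=\fr/\fr^2$ is fixed by $K$.} Otherwise it has a nonzero component $\xi$ in a nontrivial irreducible summand $E$ of $W$. Through $H^\sharp\to E\rtimes K$, the group $H$ acts on $E$ by isometries. By items 2 and 3 of Lemma \ref{hull}, this is a Euclidean quotient. By Step 1 it has the form (\ref{screw}), which is excluded. Consequently
$$\Ad(h)X_R-X_R\in\fr^2\qquad\mbox{for all }h\in H^\sharp.$$

\emph{Step 3.} Let $h$ range over a compact set. Put $h'=\exp(-tX_K)\,h\exp(tX_K)$ and $Z=\Ad(h')X_R-X_R$. Both stay bounded. The algebra $\R X_R+\fr^2$ is nilpotent, say of step $d$, and the Zassenhaus formula gives
$$a_{-t}ha_t=\exp(-tX_R)\exp\bigl(t(X_R+Z)\bigr)h'=\exp(tZ_1)\cdots\exp(t^dZ_d)\,h'.$$
Here $Z_j$ is a homogeneous Lie polynomial of degree $j$ in $X_R$ and $Z$, and each of its terms contains $Z$. Hence $Z_j$ is a bounded element of $\fr^{j+1}$. Lemma \ref{dist} gives $|a_{-t}ha_t|\le C(1+|t|)^{d/(d+1)}$.
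\end{proof}

We call $\X$ \emph{sublinear} when these conditions hold. Sublinearity passes to quotients and to covering groups.

\begin{remark}\rm
The proof gives a test by linear algebra. If $\D$ has imaginary spectrum, its nilpotent part $\mathcal N$ is $-\ad X_R|_\fg$. So $\X$ is sublinear if and only if $\D$ has imaginary spectrum and $\mathcal N(\fg)\subset[\fr,\fr]$.
\end{remark}

\section{Linear control systems on $G$: the rank condition and controllability}

\subsection{The two obstructions}

\begin{proposition}\label{obs}
1. If $\D$ has a nonimaginary eigenvalue, then $\Sigma$ is not controllable when $\Omega$ is small. If moreover $G$ is of type R, then $\Sigma$ is not controllable for any $\Omega$.

2. Let $\psi$ be a screw quotient, normalized as in (\ref{screw}), and let $\fg_o\subset\fg$ be the isotropy algebra of the origin. If all $Y^j$ lie in $\fg_o$, then $\Sigma$ is not controllable, and all its control sets have empty interior. If the $Y^j$ span $\fg_o$, then $\Sigma$ satisfies the LARC.
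\end{proposition}

\begin{proof}
1. Take a dilating quotient $\psi$, and put the origin at the fixed point of $\{\psi(a_t)\}$. Let $e^{t\lambda(Y)}$ be the ratio of the similarity $\psi(\exp tY)$. Reversing time if necessary, assume $\lambda(X)<0$. Then $\lambda(X+Y_u)\le-c$ on $\Omega$ when $\Omega$ is small. If $G$ is of type R, this holds for every $\Omega$, since $\lambda$ vanishes on $\fg$.

Each point of $\psi(S)0$ is reached from $0$ by a solution of an equation $\dot v=M(t)v+b(t)$, where $\langle M(t)v,v\rangle\le-c\|v\|^2$ and $\|b(t)\|\le C$. So $\psi(S)0$ is bounded. If $\Sigma$ were controllable, every $g\in G$ would satisfy $ga_t\in S$ for some $t$. Then $\psi(S)0$ would contain $\psi(G)0=E$.

2. Each isometric flow $\psi(\exp t(X+Y_u))$ moves the origin with speed $\|\xi\|$. Hence $\|\psi(s)0\|\le\tau(s)\|\xi\|$ on $S$. Put $f(g)=\langle\xi,\psi(g)0\rangle$. If $g'=a_{-t}gs$ is reached from $g$ in time $t$, then
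$$f(g')=\langle\xi,\psi(g)\psi(s)0\rangle-t\|\xi\|^2\le f(g).$$
Thus $f$ is constant on each control set. Since $f$ is an open map, the first assertion follows.

Let $\fg_1$ be the $\D$-invariant subalgebra generated by $\fg_o$, and put $\mathfrak o=d\psi(\fg_o)$. Then $d\psi(\fg)=\mathfrak o\oplus E$ and $d\psi(\fg_1)=\mathfrak o\oplus E_1$, where $E_1$ is invariant under $\mathfrak o$ and $B$. Bracketing $\mathfrak o$ with $d\psi(X)$ shows that $E_1\supset\mathfrak o\,\xi$, which is nonzero by (\ref{moves}). Irreducibility gives $E_1=E$. As $\fg_o$ contains the kernel of $d\psi|_\fg$, we get $\fg_1=\fg$.
\end{proof}

\subsection{Lifting controllability in linear time}

In this subsection $\Sigma$ satisfies the LARC and $\X$ is sublinear. We fix a closed connected subgroup $F\subset G$, normal in $H$, and \emph{assume that the induced system on $G/F$ is controllable in linear time}.

By (\ref{speed}) and (\ref{LT}), there is $C_0\ge1$ with the following property. For $h\in H$ and $t\ge C_0(1+|h|)$, there are $z,z'\in F$ with
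\begin{equation}\label{lift}
za_th\in S,\qquad z'ha_t\in S,\qquad|z|,|z'|\le Ct.
\end{equation}
Consider the sets
$$I_t=\{v\in F:a_tv\in S\},\qquad t\ge0.$$
They contain $e$, increase with $t$, and satisfy
\begin{equation}\label{concat}
\varphi_{t'}(I_t)\,I_{t'}\subset I_{t+t'}.
\end{equation}
Taking $h=s^{-1}$ in (\ref{lift}), we can close any trajectory modulo $F$:
\begin{equation}\label{close}
\mbox{if }s\in S\mbox{ and }t\ge C_0(1+|s|),\mbox{ then }ss'\in a_tF\mbox{ for some }s'\in S.
\end{equation}
For $s\in\mathrm{int}\,S$, this shows that some $I_{t_0}$ has nonempty interior in $F$.

Our aim is to prove, for several kinds of $F$, that
\begin{equation}\label{fiber}
v\in I_t\qquad\mbox{for all }v\in F\mbox{ and }t\ge C(1+|v|).
\end{equation}
This gives the first half of (\ref{LT}). Indeed, take $t=C_0(1+|h|)$ in (\ref{lift}) and write $a_{t'+t}h=(a_{t'}z^{-1})(za_th)$. All the hypotheses below are invariant under time reversal, so the second half follows as well. \emph{Thus each time we prove (\ref{fiber}), we prove that $\Sigma$ is controllable in linear time.}

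\begin{lemma}\label{easy}
Property (\ref{fiber}) holds if $F=G=\R^n$, and it holds if $F$ is compact.
\end{lemma}

\begin{proof}
Let $F=G=\R^n$. Choose a Euclidean norm for which the semisimple part of $\D$ is skew-symmetric. For a covector $p\ne0$, the function $f_p(\sigma)=\|p\circ e^{\sigma\D}\|$ is then the norm of a vector polynomial of degree less than $n$. For integers $t\ge1$,
$$\sup_{I_t}p\ \ge\ c\int_0^t\sum_j|p(e^{\sigma\D}Y^j)|\,d\sigma\ \ge\ c\int_0^tf_p(\sigma)\,d\sigma\ \ge\ c\,t\max_{|\sigma|\le t}f_p(\sigma).$$
The second inequality is the Kalman condition, applied on each unit interval. The third is the equivalence of norms on polynomials of bounded degree, after rescaling $\sigma$ by $t$.

Let $r=|v|$. A unit speed geodesic $\sigma\mapsto a_{\theta(\sigma)}g(\sigma)$ from $e$ to $v$ satisfies $\dot g=\dot\theta\,\D g+y$, with $\dot\theta$ and $y$ bounded. Hence $v=\int_0^re^{-\theta(\sigma)\D}y(\sigma)\,d\sigma$, and
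$$p(v)\le Cr\max_{|\sigma|\le Cr}f_p(\sigma).$$
For $t\ge C(1+r)$ we get $p(v)<\sup_{I_t}p$ for all $p\ne0$. Since $I_t$ is convex, $v\in I_t$.

If $F$ is compact, the automorphisms $\varphi_t|_F$ are inner and preserve a bi-invariant metric. The set $I_{t_0}$ contains a ball, say of radius $\varepsilon$. By (\ref{concat}), $I_{nt_0}$ contains a ball of radius $n\varepsilon$, which is all of $F$ for large $n$.
\end{proof}

For the rest of the subsection, $G$ is simply connected and $F=V$ is as in Lemma \ref{dist}. We write $V$ additively and put $\rho(h)v=hvh^{-1}$. The norm and the character $\chi$ are those of Lemma \ref{irr}. Since $\D$ has imaginary spectrum, $\varphi_t=\rho(a_{-t})$ is an isometry of $V$. As before,
\begin{equation}\label{balls}
I_{nt_0}\mbox{ contains a ball of radius }n\varepsilon.
\end{equation}
Put
$$\mu(r)=\max\{\|v\|:v\in V,\ |v|\le r\},\qquad m(t)=\sup\{\|v\|:v\in I_t\}.$$
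For large $r$, Lemma \ref{dist} gives $\mu(r)\asymp r^k$ if $k<\infty$, and $\log\mu(r)\asymp r$ if $k=\infty$. Below, $\dist$ is the Euclidean distance in $V$.

We first show that an approximate version of (\ref{fiber}) is enough.

\begin{lemma}\label{descent}
Suppose that $\ell\bigl(\dist(w,I_{C_1|w|})\bigr)=o(|w|)$ as $w\to\infty$ in $V$, for some $C_1$. Then (\ref{fiber}) holds.
\end{lemma}

\begin{proof}
By Lemma \ref{dist}, there is $r_0$ such that every $w$ with $|w|\ge r_0$ can be written as
$$w=\varphi_t(w_1)+y,\qquad t=C_1|w|,\qquad y\in I_t,\qquad|w_1|\le|w|/2.$$
Iterate this and use (\ref{concat}). It follows that every $w\in V$ is within distance $\mu(r_0)$ of a point of $I_{2C_1|w|}$. By (\ref{balls}), some $I_{t_1}$ contains a closed ball of radius $\mu(r_0)$, with center $y_0$ say. Given $v\in V$, put $w=\varphi_{-t_1}(v-y_0)$. Then
$$v\in\varphi_{t_1}(I_{2C_1|w|})+I_{t_1}\subset I_{2C_1|w|+t_1},$$
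and $|w|\le C(1+|v|)$.
\end{proof}

The next lemma says that admissible loops in $G/V$ produce, in at least one direction, as large a displacement as the geometry of $H$ allows.

\begin{lemma}\label{growth}
We have $\ell(m(t))\ge ct$ for large $t$.
\end{lemma}

\begin{proof}
We first observe that
\begin{equation}\label{two}
s\in S,\quad w\in V,\quad ws\in S\qquad\Longrightarrow\qquad\|w\|\le2m\bigl(C_0(1+|s|)\bigr).
\end{equation}
Indeed, let $t=C_0(1+|s|)$ and write $ss'=a_tv$ as in (\ref{close}). Then both $v$ and $\varphi_t(w)+v$ belong to $I_t$.

If $k=1$, the lemma follows from (\ref{balls}). Suppose next that $\chi\not\equiv1$. Since $\chi$ is trivial on $V$ and on the $a_t$, (\ref{lift}) gives $s\in S$ with $\chi(s)>1$. Take $0\ne v\in I_{t_0}$, and apply (\ref{two}) to the elements $s^na_{t_0}$ and $s^na_{t_0}v$ of $S$. We obtain $\chi(s)^n\|v\|\le2m(Cn)$. So $m$ grows exponentially, which suffices.

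It remains to treat the case $\chi\equiv1$ and $k\ge2$. We claim that
\begin{equation}\label{key}
\mu(r)\le n\,\mu(Cr/n)+2n\,m(Cr)\qquad\mbox{for all integers }n\ge1\mbox{ and all }r\ge n,
\end{equation}
with $C$ independent of $n$ and $r$. Let $v\in V$ with $|v|\le r$. Cutting a geodesic, write $v=h_1\cdots h_n$ with $|h_i|\le r/n$. Put $g_0=e$ and $g_i=h_1\cdots h_i$, and let $t=2C_0r$ and $t'=t/n$. By (\ref{lift}) there are $w_i,z_i\in V$ with
$$s_i=w_ia_tg_i\in S,\qquad q_i=z_ih_ia_{t'}\in S,\qquad\|z_i\|\le\mu(Cr/n).$$
We may choose $s_0=s_n=a_t$, so that $w_0=0$ and $\|w_n\|=\|v\|$. The two elements
$$s_{i-1}q_i=\bigl(w_{i-1}+\rho(a_tg_{i-1})z_i\bigr)\,a_tg_ia_{t'},\qquad s_ia_{t'}=w_i\,a_tg_ia_{t'}$$
belong to $S$ and have length at most $Cr$. By (\ref{two}), $\|w_i-w_{i-1}\|\le\|z_i\|+2m(Cr)$. Summing over $i$ proves (\ref{key}).

For fixed $n$ and large $r$, the term $n\mu(Cr/n)$ is at most $C'n^{1-k}r^k$ if $k<\infty$, and at most $ne^{C'r/n}$ if $k=\infty$. Here $C'$ does not depend on $n$. We can thus fix $n$ so that this term is at most $\mu(r)/2$ for large $r$. Then $m(Cr)\ge\mu(r)/4n$, which proves the lemma.
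\end{proof}

We now turn this one direction into all directions. Let $L=\rho(H)$.

\begin{lemma}\label{sums}
If $\dim V\ge2$, there are a compact set $\mathcal K_0\subset L$ and an integer $n$ such that, whenever $\|w\|\le\|v\|$, the vector $w$ is a sum of at most $n$ elements of $\mathcal K_0v$.
\end{lemma}

\begin{proof}
By homogeneity and compactness, it suffices to treat unit vectors $v$ near a given unit vector $v_0$. The tangent spaces of the orbit $Lv_0$ span a nonzero invariant subspace, hence all of $V$. So for some $d$, the map $(l_1,\ldots,l_d)\mapsto\sum l_iv_0$ is a submersion at some point. By the implicit function theorem, there are a compact set $\mathcal K'\subset L$ and a ball $B(y,\delta)$ such that, for all $v$ near $v_0$, each point of the ball is a sum of $d$ elements of $\mathcal K'v$.

The closure of the group of rotations $\rho(h)/\chi(h)$ acts irreducibly and nontrivially. On its orbit through $v_0$, every nonzero linear form has mean zero and is not identically zero. Hence $Lv_0$ lies in no closed half-space bounded by a linear hyperplane, and the convex cone that it generates is $V$. Write $-y=\sum c_jl_j'v_0$ with $c_j\ge0$ and $l'_j\in L$. Put $M=\sum\|l'_jv_0\|$, and choose an integer $q$ with $q\delta>M+2$. For $v$ near $v_0$,
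$$\Bigl\|qy+\sum\lfloor qc_j\rfloor\,l'_jv\Bigr\|\le M+1.$$
Therefore $B(qy,q\delta)+\sum\lfloor qc_j\rfloor\,l'_jv$ contains the closed unit ball.
\end{proof}

\begin{proposition}\label{rotlift}
If $\dim V\ge2$, then (\ref{fiber}) holds.
\end{proposition}

\begin{proof}
The set $\mathcal K_1=\bigcup_{t,t'}\varphi_t\mathcal K_0\varphi_{t'}$ is relatively compact in the closed group $L$. So $\mathcal K_1\subset\rho(\mathcal K)$ for some compact $\mathcal K\subset H$. We claim that there is a function $\eta(t)=o(t)$ such that, for large $t$,
\begin{equation}\label{almost}
\mbox{if }l\in\mathcal K_1\mbox{ and }v\in I_t,\mbox{ then }\|lv-y\|\le\mu(\eta(t))\mbox{ for some }y\in I_{2t}.
\end{equation}

Fix $t_1=C_0(1+\max_{\mathcal K}|h|)$. Given $l$, choose $h\in\mathcal K$ with $\rho(h)=\varphi_{-t_1}l$. By (\ref{lift}) there is $\beta=z'h^{-1}a_{t_1}\in S$ with $z'\in V$. Then $\rho(\beta^{-1})=l$, and $\beta$ stays in a fixed compact set. Put $b=a_t\beta^{-1}a_{-t}$ and $t'=C_0(1+|b|)$. By Proposition \ref{sub}, $t'=o(t)$ uniformly in $l$. Again by (\ref{lift}), there is $\alpha=za_{t'}b\in S$ with $z\in V$ and $|z|\le Ct'$. Then
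$$S\ni\alpha\,(a_tv)\,\beta=z\,a_{t+t'}\,\beta^{-1}v\beta=a_{t+t'}\bigl(\varphi_{t+t'}(z)+lv\bigr).$$
Since $t'\le t$ for large $t$, this proves (\ref{almost}).

Now let $w\in V$ be large. By Lemmas \ref{dist} and \ref{growth}, we have $m(t)>\|w\|$ for $t=C|w|$. Choose $v\in I_t$ with $\|v\|\ge\|w\|$. By Lemma \ref{sums}, $w=l_1v+\cdots+l_pv$ with $l_i\in\mathcal K_0$ and $p\le n$. By (\ref{almost}), there is $y_i\in I_{2t}$ within distance $\mu(\eta(t))$ of $\varphi_{-2(p-i)t}\,l_iv$. By (\ref{concat}), the vector $\sum_i\varphi_{2(p-i)t}(y_i)$ belongs to $I_{2nt}$. Its distance from $w$ is at most $n\mu(\eta(t))$. Since
$$\ell\bigl(n\mu(\eta(t))\bigr)\le C(1+\eta(t))=o(|w|),$$
Lemma \ref{descent} applies.
\end{proof}

Central fibers need an additional hypothesis. We call $\X$ \emph{pliable} if every LCS with drift $\X$ whose control vectors span $\fg$ is controllable in linear time. The word is borrowed from a related notion for Carnot groups \cite{JS}. Pliability passes to quotients.

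\begin{lemma}\label{central}
If $V$ is central in $\fh$ and $\X$ is pliable, then (\ref{fiber}) holds.
\end{lemma}

\begin{proof}
Let $S_\delta$ be the semigroup of the system in which $Y_u$ ranges over the ball of radius $\delta$ in $\fg$. Put $t_1=2C_0$. For small $\delta$, every $s\in S_\delta$ with $\tau(s)=t_1$ has the form $a_{t_1}h$ with $|h|\le1$. By (\ref{lift}), $zs\in S$ for some $z\in V$ with $\|z\|\le C$.

Let $w\in V$ be large. By pliability, $a_{nt_1}w\in S_\delta$ for some integer $n\le C|w|$. Split this element into $n$ factors of duration $t_1$, and correct each of them as above. The corrections are central, so $\dist(w,I_{nt_1})\le Cn$. Since $k\ge2$ by Lemma \ref{dist}, we have $\ell(Cn)=o(|w|)$, and Lemma \ref{descent} applies.
\end{proof}

\subsection{The drifts for which the rank condition suffices}

We can now prove the main result.

\begin{theorem}\label{main}
Let $G$ be a connected amenable Lie group and $\X$ a linear vector field such that $(G,\X)$ is of rotational type. The following are equivalent.
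\begin{itemize}
\item[(a)] Every LCS with drift $\X$ that satisfies the LARC is controllable.
\item[(b)] $\D$ has imaginary spectrum and $\X$ has no screw quotient.
\item[(c)] $|\varphi_t(g)|=o(|t|)$ as $t\to\pm\infty$ for every $g\in G$, the length being that of the suspension.
\item[(d)] Every LCS with drift $\X$ that satisfies the LARC is controllable in linear time.
\end{itemize}
In this case, for each such system, the minimal time $T(g)$ from $e$ to $g$ satisfies $c|g|\le T(g)\le C(1+|g|)$.
\end{theorem}

\begin{proof}
Clearly (d) implies (a). Proposition \ref{obs} shows that (a) implies (b): in item 1 take a basis of $\fg$ as control vectors, and in item 2 a basis of $\fg_o$. By Proposition \ref{sub}, (b) and (c) are equivalent.

Assume (b), and let $\Sigma$ satisfy the LARC. Let $G_1$ be the universal cover of $G/Z_c$. The system induced on $G_1$, and on each of its quotients, satisfies the LARC and has a sublinear drift. Choose $\D$-invariant ideals
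\begin{equation}\label{chain}
\fg_1\supset[\fg_1,\fg_1]\supset[\fg_1,\mathrm{rad}\,\fg_1]=\mathfrak f_0\supset\mathfrak f_1\supset\cdots\supset\mathfrak f_N=0,
\end{equation}
such that each $\mathfrak f_i/\mathfrak f_{i+1}$ is irreducible under $\fg_1$ and $\D$. The corresponding normal subgroups $F_i$ are closed, and the quotients are simply connected.

By Lemma \ref{easy}, the system on the vector group $G_1/[G_1,G_1]$ is controllable in linear time. The group $[G_1,G_1]/F_0$ is compact, so the same lemma lifts this property to $G_1/F_0$. Each $\mathfrak f_i/\mathfrak f_{i+1}$ is a minimal ideal of the Lie algebra of the suspension of $G_1/F_{i+1}$, and lies in its ideal $\fm$. It has dimension at least two, by Definition \ref{rot}. Proposition \ref{rotlift} therefore lifts the property from $G_1/F_i$ to $G_1/F_{i+1}$.

Hence the system is controllable in linear time on $G_1$, and so on $G/Z_c$. Lemma \ref{easy} with $F=Z_c$ gives (d). The lower bound on $T$ follows from (\ref{speed}).
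\end{proof}

Without the rotational hypothesis, the same proof removes the control vectors from the problem.

\begin{theorem}\label{second}
Let $G$ be a simply connected amenable Lie group of type R. Then every LCS with drift $\X$ that satisfies the LARC is controllable in linear time if and only if $\X$ is sublinear and pliable.
\end{theorem}

\begin{proof}
Necessity follows from Proposition \ref{obs} and the definition of pliability. For sufficiency, use the chain (\ref{chain}) with $G_1=G$. A one-dimensional factor $\mathfrak f_i/\mathfrak f_{i+1}$ is central, because $X$ and the elements of $\fg$ act on it by scalars that are both real and imaginary. At such a factor, use Lemma \ref{central} in place of Proposition \ref{rotlift}.
\end{proof}

\subsection{One-input LCSs and holomorphic drifts}

With one input on a solvable group of type R, an obstruction affects every system. We therefore get a criterion for each individual system.

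\begin{corollary}\label{one}
Let $G$ be a connected solvable Lie group of type R, and let $(G,\X)$ be of rotational type. A one-input LCS with drift $\X$ is controllable if and only if:
\begin{enumerate}
\item it satisfies the LARC;
\item $\D$ has imaginary spectrum;
\item $\det A\ne0$ whenever a surjective homomorphism $G\to SE(2)$ conjugates $\X$ to a linear vector field $(\xi,A)$.
\end{enumerate}
In particular, controllability does not depend on the control range.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{main} and Remark \ref{solv}. Conversely, let the system be controllable. Then item 1 holds, and item 2 follows from Proposition \ref{obs}. Suppose that item 3 fails, so that $A=0$ in some quotient $SE(2)$. The projected system satisfies the LARC. Hence $\xi\ne0$, and the control vector projects to a rotation about some point of the plane. We thus have a screw quotient with $B=0$, in which that point may be taken as the origin. This contradicts item 2 of Proposition \ref{obs}.
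\end{proof}

The next consequence concerns pairs that need not be of rotational type.

\begin{corollary}\label{complex}
Let $G$ be a connected complex nilpotent Lie group, regarded as a real Lie group, and let $\D$ be complex linear. An LCS with drift $\X$, with any number of real inputs, is controllable if and only if it satisfies the LARC and $\D$ has imaginary spectrum. It is then controllable in linear time.
\end{corollary}

\begin{proof}
Necessity follows from Proposition \ref{obs}. For sufficiency we may take $G$ simply connected. By Remark \ref{solv}, $\X$ is sublinear. By Theorem \ref{second}, it remains to prove that $\X$ is pliable.

Let $\fn$ be the free complex nilpotent Lie algebra on the vector space $\fg$, of the same step as $\fg$, and let $N$ be its simply connected group. The map $\D$ extends to a graded derivation of $\fn$ with imaginary spectrum. The projection $N\to G$ conjugates the corresponding field $\X_N$ to $\X$. So it suffices to show that $\X_N$ is pliable.

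Let $S^1$ act on the $j$th layer of $\fn$ by $e^{ij\theta}$, and fix an invariant norm on $\fn$. This action commutes with the flow of $\X_N$, which therefore extends to $N\rtimes S^1$ and fixes $S^1$. The resulting pair is of rotational type. It satisfies (c), because $\X_N$ is sublinear by Remark \ref{solv}. Apply Theorem \ref{main} to the system on $N\rtimes S^1$ with controls $(Y,\omega)\in\fn\times\R$, where $\|Y\|\le\delta$ and $|\omega|\le1$. If $x(t)k(t)$ is one of its trajectories, with $x(t)\in N$ and $k(t)\in S^1$, then
$$\dot x=\X_N(x)+\bigl(\Ad(k(t))Y(t)\bigr)(x).$$
The control here is piecewise continuous and has norm at most $\delta$. Hence (\ref{LT}) holds for the closure of the semigroup $S_\delta$ on $N$, and so for $S_\delta$. As $\delta>0$ is arbitrary, $\X_N$ is pliable.
\end{proof}

\begin{example}\rm
The systems of \cite{DKA} add the equation $\dot\phi=a\theta+u\beta$ to an LCS on $SE(2)$. On $SE(2)\times S^1$, the term $a\theta$ is single-valued only if $a=0$. In that case one input cannot satisfy the LARC, since $\D$ vanishes on the two-dimensional abelianization. We therefore read these systems on $\widetilde{SE}(2)\times S^1$, where $\theta\in\R$. There Corollary \ref{one} gives the criterion stated in \cite{DKA}: the LARC, $\mathrm{tr}\,A=0$ and $\det A\ne0$. It gives the same criterion when $\phi$ ranges over $\R$, so the compactness of the phase is not needed.
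\end{example}

\begin{example}\rm
Let $N=\C^3$ be the complex Heisenberg group, with product $(z_1+z_1',\,z_2+z_2',\,w+w'+z_1z_2')$, and let $S^1$ act on it with weights $(1,1,2)$. On $N\rtimes S^1$ consider the LCS
$$\dot\theta=u,\quad\dot z_1=iz_1+ue^{i\theta},\quad\dot z_2=-iz_2+ue^{i\theta},\quad\dot w=e^{2i\theta}-1+uz_1e^{i\theta}.$$
The drift is not recurrent, and its kernel contains the noncompact $w$-plane. If $Y$ is the control vector, the vectors $\D^jY$ span only four of the seven dimensions.

On $\fn/[\fn,\fn]=\C^2$, the operator $\ad Y$ is multiplication by $i$, and $\D Y$ and $\D^2Y$ project to the complex basis $(i,-i)$, $(-1,-1)$. So the LARC holds. The derivation $\D$ has imaginary spectrum. It is invertible on $\fn/[\fn,\fn]$, which gives item 3 of Corollary \ref{one}. The system is therefore controllable with arbitrarily small controls, although its last equation contains the one-sided term of (\ref{model}).
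\end{example}

We close with the limits of these results. The rotational hypothesis cannot be dropped from Theorem \ref{main}. Consider
$$\dot x=u,\quad\dot y=x,\quad\dot z=x^2\qquad\mbox{and}\qquad\dot x=u,\quad\dot y=e^x-1,\quad\dot z=e^{-x}-1.$$
These are LCSs on the Heisenberg group and on $E(1,1)$, and both satisfy the LARC and (b). Neither is controllable, since $z$ cannot decrease in the first and $y+z$ cannot decrease in the second. The one-dimensional factors are central in the first case and noncentral in the second. Two questions are not settled here: an algebraic description of pliable drifts, and the classification of the individual multi-input systems that remain controllable in the presence of a screw quotient.

\end{document}
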